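\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\imp}{\rhd}

\title{On the Cost of Semi-Directed Cycles in TCP-nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A TCP-net is guaranteed to be consistent if it is conditionally acyclic. For
binary variables and selector sets of size at most two, Brafman, Domshlak, and
Shimony test this property by examining the $m$ semi-directed cycles of the
net one at a time. We show how little can be gained over their test by
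restricting the \emph{skeleton} of the net, that is, its dependency graph
without the variables that serve only as selectors. On \emph{every} class of
skeletons that is closed under subdivision and has superpolynomially many
semi-directed cycles, the factor $m$ in the running time cannot be lowered to
$m^{1-\varepsilon}$. This assumes a non-uniform, almost-everywhere form of the
Strong Exponential Time Hypothesis. Under the same form of the Exponential
Time Hypothesis, an \emph{arbitrary} class of undirected skeletons admits a
quasi-polynomial test exactly when it has quasi-polynomially many cycles. With
no hypothesis, the problem on a minor-closed class of undirected skeletons is
in P if the class has polynomially many cycles, and is coNP-complete
otherwise. The lower bounds also hold for testing consistency itself.
\end{abstract}

\section{Introduction}

A system that collects preference statements from a user has to make sure that
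they do not contradict each other. Graphical preference models are attractive
partly because this can often be read off a graph. In the TCP-nets of Brafman,
Domshlak, and Shimony (2006), a user may say that one attribute matters more
than another, and may make this depend on further attributes, called
\emph{selectors}. The direction of an edge then varies with the context. If no
context produces a directed cycle, the net is \emph{conditionally acyclic},
and its statements are consistent.

Brafman et al.\ give three results on the complexity of verifying this
property for binary variables. They are organized around \emph{semi-directed
cycles}, the cycles that some context might turn into directed ones. With
three selectors per edge, the problem is coNP-hard even for a single such
cycle. With one selector per edge, it is coNP-hard on a particular family of
graphs that has exponentially many of them. With at most two selectors per
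edge, each cycle can be handled by solving an instance of 2-SAT, and so nets
with polynomially many semi-directed cycles are tractable. They leave open the
task of finding further tractable classes.

Experience with other graphical models suggests that the last result should be
easy to improve. One rarely has to list all the cycles of a graph, since a
chain-like or otherwise well-structured graph usually lets many of them be
treated together. Hardness on one family of graphs does not exclude such a
saving on other families.

In this paper we prove converses to the 2-SAT result. We consider binary nets
with at most two selectors per edge. We restrict their \emph{skeleton}, which
omits the variables that act only as selectors. As in the original result, the
sharing of these selectors between edges is unrestricted. Below, ETH$^*$ and
SETH$^*$ are non-uniform, almost-everywhere forms of the usual exponential
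time hypotheses.

Our main construction works on any skeleton that has no directed cycle. If it
has $m$ semi-directed cycles, then after its edges are subdivided into short
paths, it can encode a satisfiability problem on $\log_2 m-O(1)$ variables.
Under SETH$^*$, the dependence on $m$ is therefore optimal up to a factor
$m^{o(1)}$ on every class that is closed under subdivision and has
superpolynomially many semi-directed cycles. Under ETH$^*$, a class closed
under subdivision is tractable if and only if the result of Brafman et al.\
already covers it.

We then dispense with subdivision, for undirected skeletons and at a
polynomial loss in the exponent. We show that a graph with $n$ edges and $m$
cycles contains one of two hard subgraphs, of length
$(\log m/\log n)^{\Omega(1)}$. Under ETH$^*$, the number of cycles thus
determines which classes can be verified in quasi-polynomial time, with no
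closure assumption. For minor-closed classes we obtain a dichotomy between P
and coNP-completeness.

Section~\ref{s:back} reviews the model and the known upper bound.
Section~\ref{s:sub} treats classes closed under subdivision.
Section~\ref{s:struct} proves the structure theorem for graphs with many
cycles, and Section~\ref{s:arb} applies it to TCP-nets. Section~\ref{s:ex}
gives examples that delimit the results, and Section~\ref{s:disc} discusses
open questions and related work.

\section{TCP-nets, Skeletons, and Conditional Acyclicity}
\label{s:back}

This section collects the notions that we take from Brafman et al.\ (2006),
and states the problem and the hypotheses. Logarithms are to base two.

\subsection{The Model}

A TCP-net $\cN$ has a node for each variable, and edges of three kinds. The
directed \textsf{cp}-arcs enter a variable from those on which the preference
over its values depends. A directed \textsf{i}-arc from $X$ to $Y$ asserts
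$X\imp Y$: of two outcomes that agree outside $\{X,Y\}$, one with a better
value of $X$ is preferred. An undirected \textsf{ci}-arc between $X$ and $Y$
has a \emph{selector set} of other variables and a \emph{conditional
importance table} (CIT). For each assignment to the selector set, the CIT
asserts $X\imp Y$, asserts $Y\imp X$, or is silent. It is \emph{complete} if
it is never silent. The net is \emph{satisfiable}, or consistent, if some
strict partial order on outcomes obeys all its statements. We write $|\cN|$
for the size of its description.

The \emph{dependency graph} $\cN^\star$ adds directed edges from each selector
of a \textsf{ci}-arc to both ends of that arc. An assignment $\bw$ to all the
selectors directs each \textsf{ci}-arc from its more important end to its less
important end, or deletes it if the CIT is silent. The net is
\emph{conditionally acyclic} if no $\bw$ yields a directed cycle in
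$\cN^\star$. Such nets are satisfiable (Brafman et al., 2006, Theorem~1).

A \emph{mixed graph} may have both directed and undirected edges. The graphs
in our classes have no loops, parallel edges, or isolated vertices, and cycles
are always simple. A cycle is \emph{semi-directed} if it has an undirected
edge and all its directed edges point the same way around it. It is
\emph{conditionally directed} if some $\bw$ makes it a directed cycle. We
write $n=n(G)$ for the number of edges of $G$, and $m=m(G)$ for its number of
semi-directed cycles. If $G$ is undirected, $m(G)$ counts all its cycles. A
directed cycle refutes conditional acyclicity at once, so we assume throughout
that the mixed graphs in our classes have none.

\begin{definition}
The \emph{skeleton} of $\cN$ is obtained from $\cN^\star$ by deleting the
variables that are incident with no edge of $\cN$. For a class $\cG$ of mixed
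graphs, $\CA(\cG)$ is the problem of deciding conditional acyclicity of binary
TCP-nets whose skeleton is in $\cG$ and whose selector sets have size at most
two.
\end{definition}

The deleted variables have only outgoing edges in $\cN^\star$, so the skeleton
retains all the semi-directed cycles. We say that $\cG$ has \emph{polynomially
many} semi-directed cycles if $m\le n^{O(1)}$ on $\cG$, and
\emph{quasi-polynomially many} if $m\le 2^{(\log n)^{O(1)}}$.

The proof of Theorem~4 of Brafman et al.\ tests one semi-directed cycle in
linear time. To list these cycles, replace each undirected edge by two
opposite arcs. The resulting digraph has at most $2m+n$ directed cycles, and
the algorithm of Johnson (1975) lists them in linear time each. Hence
$\CA(\cG)$ can always be solved in time
\begin{equation}
\label{e:upper}
O\bigl((m+|\cN|)\,|\cN|\bigr).
\end{equation}

\subsection{Pure Nets}

Our lower bounds use only a small part of the language.

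\begin{definition}
A TCP-net is \emph{pure} if it has no \textsf{cp}-arcs, every variable has
domain $\{0,1\}$ with $1$ preferred to $0$, and no selector is incident with
an edge of the net.
\end{definition}

\begin{lemma}
\label{l:pure}
A pure net is satisfiable if and only if it is conditionally acyclic.
\end{lemma}

\begin{proof}
One direction was quoted above. For the other, suppose that $\bw$ yields a
directed cycle. It contains no selector, and so has the form
$X_1\imp\dots\imp X_r\imp X_1$. Let $o_i$ extend $\bw$ by giving the value $1$
to $X_i$ and $0$ to every other non-selector. A satisfying order would have
$o_1\succ\dots\succ o_r\succ o_1$, which is impossible.
\end{proof}

All the nets produced by our reductions are pure. Every lower bound below
therefore applies to satisfiability as well.

\subsection{Complexity Hypotheses}

An arbitrary class of graphs may be undecidable, and may contain graphs with
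many cycles only at widely separated sizes. We therefore use the hypotheses of
Impagliazzo and Paturi (2001) and Impagliazzo, Paturi, and Zane (2001) in the
stronger form below. Algorithms may be randomized, with error at most $1/3$.
An algorithm \emph{with advice} also receives a string that depends only on
$k$, and whose length is charged to its running time. Clauses never repeat a
variable. A $q$-CNF has at most $q$ literals per clause, and an \emph{exact}
3-CNF has three.

\begin{description}
\item[ETH$^*$.] There is $\delta>0$ such that no algorithm with advice
decides, for infinitely many $k$, all exact 3-CNF formulas with $k$ clauses in
time $2^{\delta k}$.
\item[SETH$^*$.] For every $\varepsilon>0$ there is $q$ such that no algorithm
with advice decides, for infinitely many $k$, all $q$-CNF formulas with $k$
variables in time $2^{(1-\varepsilon)k}$.
\end{description}

Only Corollaries~\ref{c:tight}--\ref{c:quasi} use these hypotheses. The three
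theorems are unconditional.

\section{Classes Closed under Subdivision}
\label{s:sub}

A \emph{subdivision} of a mixed graph replaces each edge by a path with new
interior vertices. For an undirected edge, the whole path is undirected. For
an edge directed from $u$ to $v$, the first edge of the path is directed away
from $u$ and the others are undirected. The semi-directed cycles of a
subdivision correspond one-to-one to those of the original graph.

We want each cycle to try out one truth assignment, although we know nothing
about how the cycles overlap. To this end we label the edges with random
vectors over $\F$, and let a cycle stand for the sum of its labels. For a
labeling $h$ and a cycle $A$, write $h(A)=\sum_{e\in A}h(e)$. The difficulty
is that the constraints along a cycle form a 2-CNF, while the formula to be
tested on $h(A)$ has longer clauses. The next lemma overcomes this.

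\begin{lemma}
\label{l:sum}
Let $G$ be a mixed graph, and let $h$ label its edges with vectors in $\F^d$.
Let $\psi$ be a $q$-CNF on $d$ variables with $r\ge1$ clauses, each containing
a negative literal. There is a pure net with the following properties.
\begin{enumerate}[(1)]
\item Its skeleton is a subdivision of $G$ by paths of at most $2^{q+1}r+1$
edges.
\item Each \textsf{ci}-arc has two selectors and a complete CIT, and its
direction depends only on whether the two selectors agree.
\item The subdivision of a semi-directed cycle $A$ of $G$ is conditionally
directed if and only if $h(A)$ satisfies $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first attach to each edge of $G$ a list of equations between literals. Fix
a clause of $\psi$, and let $I$ be its set of variables. Let $\beta\in\F^I$ be
the unique assignment to $I$ that falsifies it. The clause has a negative
literal, so $\beta\ne0$. Write $h_I$ for the restriction of $h$ to the
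coordinates in $I$.

For every vertex $v$ of $G$ and every pair $\{a,a+\beta\}\subseteq\F^I$,
create a selector. Denote it by $z_v(a)$ for one member $a$ of the pair, and
denote its negation by $z_v(a+\beta)$. The assignments to the selectors of $v$
are then exactly the functions $z_v:\F^I\to\F$ with
\begin{equation}
\label{e:anti}
z_v(a+\beta)=z_v(a)+1\qquad\text{for all }a\in\F^I.
\end{equation}
To an edge $e$ with ends $u$ and $v$ attach the equations
\begin{equation}
\label{e:shift}
z_u(a)=z_v\bigl(a+h_I(e)\bigr)\qquad\text{for all }a\in\F^I.
\end{equation}
This system is symmetric in $u$ and $v$.

Consider a cycle $A$ through $v$, and put $\gamma=h_I(A)$. Following
Eq.~\ref{e:shift} around $A$ determines the function at each vertex as a
translate of $z_v$, and translation preserves Eq.~\ref{e:anti}. So the
equations on $A$ are solvable exactly when some $z_v$ satisfies
Eq.~\ref{e:anti} and is invariant under translation by $\gamma$. If
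$\gamma=\beta$, no such function exists. If $\gamma\ne\beta$, then $\beta$
lies outside the subspace $\{0,\gamma\}$. Some linear function then maps
$\beta$ to $1$ and $\gamma$ to $0$, and it can serve as $z_v$. Thus the
equations on $A$ are solvable if and only if $h(A)$ satisfies the clause.

Do this for every clause, with separate selectors. Each edge receives at most
$2^qr$ equations, and those on $A$ are jointly solvable if and only if $h(A)$
satisfies $\psi$.

It remains to turn equations into arcs. The path that replaces $e$ starts with
an \textsf{i}-arc if $e$ is directed, and has two consecutive
\textsf{ci}-arcs for each equation $\alpha=\alpha'$ attached to $e$. Call one
direction of the path forward, and create a new selector $t$ for this equation
alone. The first arc points forward if $\alpha=t$, and backward otherwise. The
second points forward if $t=\alpha'$, and backward otherwise. The two arcs
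agree exactly when $\alpha=\alpha'$, and in that case $t$ can give them either
direction. Hence a semi-directed cycle is conditionally directed exactly when
its equations are solvable.
\end{proof}

\begin{theorem}
\label{t:hash}
Fix $q\ge1$. There is a randomized algorithm that takes a mixed graph $G$ with
$n$ edges and $m$ semi-directed cycles, an integer $b\ge\log m+3$, and a
$q$-CNF $\varphi$ with $r$ clauses on
\[
k\le\log m-4
\]
variables, and outputs a pure net $\cN$ such that:
\begin{enumerate}[(1)]
\item the skeleton of $\cN$ is a subdivision of $G$ by paths of at most
$2^{q+2}(r+b)+1$ edges, and so has exactly $m$ semi-directed cycles;
\item every \textsf{ci}-arc has two selectors and a complete CIT;
\item with probability at least $7/8$, $\cN$ is conditionally acyclic if and
only if $\varphi$ is unsatisfiable.
\end{enumerate}
The algorithm runs in time $O(n(r+b))$, up to logarithmic factors.
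\end{theorem}

\begin{proof}
Let $x_1,\dots,x_k$ be the variables of $\varphi$. Add variables
$x_0,y_1,\dots,y_b$, and put
\[
\psi=\bigwedge_{\kappa\in\varphi}(\neg x_0\vee\kappa)\ \wedge\
\bigwedge_{j=1}^{b}(x_0\vee\neg y_j).
\]
This is a $(q+1)$-CNF with $r+b$ clauses, each containing a negative literal.
Choose the labels $h(e)\in\F^{1+k+b}$ independently and uniformly, and apply
Lemma~\ref{l:sum}. Claims (1) and (2) and the running time follow from the
construction. The net fails to be conditionally acyclic exactly when $h(A)$
satisfies $\psi$ for some semi-directed cycle $A$.

The edge sets of two different cycles are distinct nonzero vectors over $\F$,
and so are linearly independent. Hence the $m$ vectors $h(A)$ are uniform and
pairwise independent.

Suppose that $\varphi$ is unsatisfiable. Every solution of $\psi$ then has
$x_0=0$, and thus $y_1=\dots=y_b=0$. The probability that some $h(A)$ has this
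form is at most $m2^{-b}\le1/8$.

Suppose instead that $x^*$ satisfies $\varphi$. Every vector that begins with
$(1,x^*)$ satisfies $\psi$. The number of cycles $A$ for which $h(A)$ begins
in this way has mean $\mu=m2^{-k-1}\ge8$ and variance at most $\mu$. By
Chebyshev's inequality, it is zero with probability at most $1/\mu\le1/8$.
\end{proof}

We can now compare Eq.~\ref{e:upper} with the best possible bound on a given
class.

\begin{corollary}
\label{c:tight}
Let $\cG$ be any class of mixed graphs that does not have polynomially many
semi-directed cycles, and let $\cG'$ consist of the subdivisions of its
members.
\begin{enumerate}[(a)]
\item Under SETH$^*$, $\CA(\cG')$ cannot be solved in time
$m^{1-\varepsilon}|\cN|^{O(1)}$ for any $\varepsilon>0$.
\item Under ETH$^*$, it cannot be solved in time $m^{o(1)}|\cN|^{O(1)}$, even
if the subdividing paths have $O(\log m)$ edges.
\end{enumerate}
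Both claims hold for pure nets with complete CITs.
\end{corollary}

\begin{proof}
Choose a sequence of graphs in $\cG$ with $\log m/\log n\to\infty$, so that
$n=m^{o(1)}$. The advice will be one of these graphs, together with
$b=\lceil\log m\rceil+3$.

For (a), we may assume $\varepsilon<1$. Put $k=\lfloor\log m\rfloor-4$ and fix
any $q$. A $q$-CNF on $k$ variables has $k^{O(1)}$ distinct clauses, so
Theorem~\ref{t:hash} converts it in time $2^{o(k)}$ to a net of size
$2^{o(k)}$. Run the supposed algorithm a constant number of times, to bring
its error below $1/8$. This decides the formula in time
$2^{(1-\varepsilon)k+o(k)}$, for infinitely many $k$ and for every $q$,
contrary to SETH$^*$.

For (b), put $k=\lfloor(\log m-4)/3\rfloor$. A 3-CNF with $k$ clauses has at
most $3k$ variables, so Theorem~\ref{t:hash} applies, with paths of
$O(k+b)=O(\log m)$ edges. The formula is decided in time $2^{o(k)}$ for
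infinitely many $k$.
\end{proof}

For many classes the ordinary randomized hypotheses are enough. Suppose that
for each large $k$ one can construct, in time $k^{O(1)}$, a member of $\cG$
with $2^{k+4}\le m\le2^{k+o(k)}$. Then the proof works for all large $k$ and
needs no advice. The complete graphs are one example, and the necklaces of the
next section are another.

\begin{corollary}
\label{c:poly}
Let $\cG$ be a class of mixed graphs that is closed under subdivision.
\begin{enumerate}[(a)]
\item Under ETH$^*$, $\CA(\cG)$ can be solved in polynomial time if and only
if $\cG$ has polynomially many semi-directed cycles.
\item Let $\rho$ be the upper limit of $\log m/\log n$ on $\cG$ as
$n\to\infty$, and suppose that $1<\rho<\infty$. Then $\CA(\cG)$ can be solved
in time $|\cN|^{\rho+1+o(1)}$. Under SETH$^*$, it cannot be solved in time
$O(|\cN|^{\sigma})$ for any $\sigma<\rho$.
\end{enumerate}
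\end{corollary}

\begin{proof}
Both upper bounds follow from Eq.~\ref{e:upper}, and the lower bound in (a)
follows from Corollary~\ref{c:tight}(b). For the lower bound in (b), we may
assume $\sigma\ge1$. Repeat the proof of Corollary~\ref{c:tight}(a) with
graphs for which $n=m^{1/\rho+o(1)}$. The reduction takes time
$2^{k/\rho+o(k)}$, and the formula is decided in time
$2^{(\sigma/\rho)k+o(k)}$, for every $q$.
\end{proof}

\section{The Structure of Graphs with Many Cycles}
\label{s:struct}

Without subdivision, an edge has room for only one constraint, and the
construction of Lemma~\ref{l:sum} does not fit. We must instead find out what
a graph with many cycles looks like. All graphs in this section are
undirected.

\begin{definition}
Let $k\ge2$. Each of the following graphs consists of $k$ vertex-disjoint
cycles, called \emph{cells}, and of vertex-disjoint paths, called
\emph{links}, that meet the cells only at their ends.
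\begin{enumerate}[(1)]
\item In a \emph{$k$-necklace}, cell $i$ has two distinct marked vertices
$a_i,a'_i$. Links join $a'_i$ to $a_{i+1}$ for $i<k$, and $a'_k$ to $a_1$.
\item In a \emph{$k$-braid}, cell $i$ has four distinct marked vertices
$a_i,a'_i,b_i,b'_i$, in this cyclic order. Links join $a'_i$ to $a_{i+1}$ and
$b'_i$ to $b_{i+1}$ for $i<k$, as well as $a_1$ to $b_1$ and $a'_k$ to $b'_k$.
\end{enumerate}
\end{definition}

Figure~\ref{f:cells} shows both. A necklace contains all shorter necklaces as
subgraphs, and a braid contains all shorter braids. Ding (1996) characterized
the minor-closed classes that have polynomially many cycles. We need a
quantitative statement of this kind, with an exponent that is polynomial in
the length of the excluded subgraphs. We reach it through three lemmas.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,font=\small,
  v/.style={inner sep=1.5pt},l/.style={font=\scriptsize,inner sep=2pt}]
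\node[v] (n1) at (0,1) {$a_1$};
\node[v] (n2) at (1.8,1) {$a'_1$};
\node[v] (n3) at (2.9,1) {$a_2$};
\node[v] (n4) at (4.7,1) {$a'_2$};
\draw[->] (n1) to[bend left=40] node[l,above] {$\theta_1$} (n2);
\draw[->] (n1) to[bend right=40] node[l,below] {$\eta_1$} (n2);
\draw[->] (n3) to[bend left=40] node[l,above] {$\theta_2$} (n4);
\draw[->] (n3) to[bend right=40] node[l,below] {$\eta_2$} (n4);
\draw[dashed] (n2)--(n3);
\draw[dashed] (n4)--(4.7,0)--(0,0)--(n1);
\node at (2.35,-0.8) {(a)};
\begin{scope}[xshift=6.3cm]
\node[v] (a1) at (0,1.8) {$a_1$};    \node[v] (b1) at (0,0) {$b_1$};
\node[v] (c1) at (2.6,1.8) {$a'_1$}; \node[v] (d1) at (2.6,0) {$b'_1$};
\node[v] (a2) at (3.9,1.8) {$a_2$};  \node[v] (b2) at (3.9,0) {$b_2$};
\node[v] (c2) at (6.5,1.8) {$a'_2$}; \node[v] (d2) at (6.5,0) {$b'_2$};
\draw[->] (a1)--node[l,above] {$\theta_1$} (c1);
\draw[->] (c1)--node[l,pos=.2,below right] {$\neg\theta_1$} (b1);
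\draw[->] (a1)--node[l,pos=.2,below left] {$\eta_1$} (d1);
\draw[->] (d1)--node[l,below] {$\neg\eta_1$} (b1);
\draw[->] (a2)--node[l,above] {$\theta_1$} (c2);
\draw[->] (d2)--node[l,pos=.8,below left] {$\neg\theta_1$} (a2);
\draw[->] (b2)--node[l,pos=.8,below right] {$\eta_1$} (c2);
\draw[->] (d2)--node[l,below] {$\neg\eta_1$} (b2);
\draw[dashed] (c1)--(a2) (d1)--(b2) (a1)--(b1) (c2)--(d2);
\node at (3.25,-0.8) {(b)};
\end{scope}
\end{tikzpicture}
\caption{(a) A 2-necklace. (b) A 2-braid. Each line stands for a path, and
links are dashed. The arrows and labels are used in Section~\ref{s:arb}.}
\label{f:cells}
\end{figure}

\subsection{Independent Reroutings}

The first step finds one cycle that can be altered in many separate places.

\begin{lemma}
\label{l:reroute}
Let $p\ge32$, and let $G$ have a tree decomposition with bags of size at most
$w$. If $G$ has more than $(n+1)^{w^2p^3}$ cycles, then it has a cycle $C$,
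pairwise disjoint edge sets $R_1,\dots,R_{p-1}$, and cycles
$D_1,\dots,D_{p-1}$ different from $C$, such that for each $i$:
\begin{enumerate}[(1)]
\item $D_i$ and $C$ have the same, non-empty, set of edges outside $R_i$;
\item if a vertex $v$ is incident with both $R_i$ and some other $R_j$, then
$D_i$ and $C$ have equally many edges of $R_i$ at $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=wp$, $t=s^2$, and $d=pt=w^2p^3$. The lemma of Sauer (1972) and Shelah
(1972) says that a family of more than $\sum_{i<d}\binom ni$ subsets of an
$n$-element set has all $2^d$ possible intersections with some $d$-element set
$T$. Apply it to the edge sets of the cycles.

Root the decomposition tree, and assign each edge of $T$ to a node whose bag
contains both its ends. As long as possible, mark a lowest node whose
remaining subtree carries at least $t$ assigned edges, and delete that
subtree. At most $p$ nodes are marked. Each component of the original tree
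minus the marked nodes carries fewer than $t$ assigned edges. Let $Z$ be the
union of the marked bags, so that $|Z|\le s$.

Partition the edges of $G$ as follows. For each component of $G-Z$, the edges
with an end in that component form one part. Each edge with both ends in $Z$
is a part by itself. The bags that meet a component of $G-Z$ form a connected
set of unmarked nodes, so every part has at most $t$ edges of $T$. Merge all
the parts that avoid $T$ into one, and call the resulting parts
\emph{regions}. There are at most $d+1$ regions, and a vertex incident with
two of them lies in $Z$.

Give every cycle an arbitrary orientation. If a cycle meets $Z$, its vertices
in $Z$ cut it into segments, each contained in one region. Its \emph{pattern}
records, for each $v\in Z$, either that $v$ is not visited, or the last vertex
and the region of the segment that starts at $v$. A cycle that avoids $Z$ lies
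in a single region, and its pattern is that region. Since $d\le s^3$ and
$s\ge32$, the number of patterns is at most
\[
\bigl(1+s(d+1)\bigr)^s+d+1\le s^{5s}\le2^t .
\]
So the cycles of some one pattern form a family $\cF$ with at least $2^{d-t}$
different intersections with $T$.

Call a region \emph{active} if the cycles of $\cF$ do not all have the same
edges in it. An active region contributes a factor of at most $2^t$ to the
number of intersections, and any other region contributes a factor of one.
Hence there are at least $(d-t)/t=p-1$ active regions $R_1,\dots,R_{p-1}$. In
particular, the cycles of $\cF$ meet $Z$ and have a segment in each $R_i$.

Fix $C\in\cF$. For each $i$, take a cycle of $\cF$ that differs from $C$ in
$R_i$, and substitute its segments in $R_i$ for those of $C$. The patterns
agree, and different regions share only vertices of $Z$, so the result $D_i$
is a cycle with the same pattern. Both claims follow.
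\end{proof}

\subsection{Detours and Crosses}

An \emph{ear} of a cycle $C$ is a path that has two distinct ends on $C$ and
shares no other vertex, and no edge, with $C$. Two ears \emph{cross} if their
four ends are distinct and alternate around $C$. A \emph{cross} is a pair of
vertex-disjoint ears that cross.

\begin{lemma}
\label{l:ears}
Suppose that the conclusion of Lemma~\ref{l:reroute} holds with
$p-1\ge5(k+K)$, where $k\ge2$. Then $G$ contains a $k$-necklace, or $C$ has
$K$ pairwise vertex-disjoint crosses.
\end{lemma}

\begin{proof}
The cycle $D_i$ shares an edge with $C$ and differs from it. Its edges outside
$C$ therefore split into one or more internally disjoint ears, all contained
in $R_i$. We claim that either two of them cross, or one of them is a
\emph{detour}, meaning that an arc of $C$ between its ends lies in $R_i$.

Suppose that no two cross. Take one of these ears $P$, with ends $u$ and $v$,
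and let $Q$ be the other $u$--$v$ path of $D_i$. Let $A$ and $A'$ be the two
$u$--$v$ arcs of $C$. If $Q$ had an edge of each, then its interior would
contain interior vertices of both $A$ and $A'$. A minimal subpath of $Q$
between two such vertices would be an ear of $D_i$ that crosses $P$. So one of
the two arcs has no edge in $D_i$. By Lemma~\ref{l:reroute}(1) this arc lies
in $R_i$, which proves the claim.

Select a cross or a detour for each $i$. If a vertex $v$ lies on the
selections for both $i$ and $j\ne i$, then by Lemma~\ref{l:reroute}(2), $C$
has an edge at $v$ in $R_i$ and another in $R_j$. So $v$ is an end of the ears
concerned, and it lies on no third selection. A selection has at most four
ends, and thus meets at most four others. Choosing greedily, we obtain $k+K$
pairwise vertex-disjoint selections.

If fewer than $K$ of them are crosses, then at least $k$ are detours. Their
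arcs are edge-disjoint and have distinct ends, so they are vertex-disjoint.
Together with $C$, these $k$ detours form a $k$-necklace.
\end{proof}

\begin{lemma}
\label{l:cross}
Let $k\ge2$. If a cycle $C$ of $G$ has $81k^5$ pairwise vertex-disjoint
crosses, then $G$ contains a $k$-necklace or a $k$-braid.
\end{lemma}

\begin{proof}
A \emph{ladder} consists of two disjoint paths, its \emph{rails}, joined by
disjoint paths, its \emph{rungs}, that occur in the same order along both
rails. The rails run from the first rung to the last. Suppose that a ladder
with $2k$ rungs is \emph{closed} by a path that joins an end of the first rung
to an end of the last, and otherwise avoids the ladder. Then we have a
$k$-necklace. Cell $j$ is formed by rungs $2j-1$ and $2j$ and the rail
segments between them. One rail and the closing path supply the links.

Put $L=9k^2$. Number the vertices of $C$ consecutively, so that the ends of an
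ear span an interval. Take one ear from each cross. If $k$ of their intervals
are pairwise disjoint, these ears and $C$ form a $k$-necklace. Otherwise some
$k-1$ points meet all the $kL^2$ intervals, and so $L^2$ of them share a
point. Order these by their left ends. By the theorem of Erd\H{o}s and
Szekeres (1935), $L$ of them have monotone right ends. Call the corresponding
ears $e_1,\dots,e_L$, where $e_i$ has left end $u_i$ and right end $v_i$. All
left ends precede all right ends, so the $e_i$ are the rungs of a ladder whose
rails are arcs of $C$.

If the right ends increase, the arc of $C$ from $u_{2k}$ to $v_1$ closes the
ladder on the first $2k$ rungs, and we are done. We may thus assume that
\[
u_1<\dots<u_L<v_L<\dots<v_1 .
\]
Let $f_i$ be the other ear in the cross of $e_i$. Define the \emph{level} of
an end of $f_i$ as the number of intervals $[u_j,v_j]$ that contain it. Since
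$f_i$ crosses $e_i$, its ends have levels $\alpha_i<i\le\beta_i$.

Suppose that $\beta_i-\alpha_i\ge2k$ for some $i$, and consider the ladder on
rungs $\alpha_i+1,\dots,\alpha_i+2k$. One end of $f_i$ lies outside the
interval of its first rung, and can be joined along $C$ to $u_{\alpha_i+1}$.
The other lies inside the interval of its last rung, and can be joined along
$C$ to $u_{\alpha_i+2k}$. These two arcs and $f_i$ close the ladder, and again
we have a $k$-necklace.

In the remaining case, consider $i=4kj$ for $j=1,\dots,2k$. Note that
$i+2k\le L$. Both ends of $f_i$ lie on the rails, strictly between rungs
$i-2k$ and $i+2k$. These $2k$ crosses therefore occupy disjoint, successive
stretches of the ladder. If $k$ of the $f_i$ each have both ends on one rail,
they form a $k$-necklace with $C$.

Otherwise $k$ of them join the two rails. For the $j$-th of these crosses, let
$a_j,a'_j$ be its ends on the first rail and $b_j,b'_j$ its ends on the
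second, both listed in the order of the rungs. As the two ears cross, they
join $a_j$ to $b'_j$ and $b_j$ to $a'_j$. With the rail segments $a_ja'_j$ and
$b_jb'_j$, they form a cycle through $a_j,a'_j,b_j,b'_j$ in this order. These
$k$ cycles are the cells of a $k$-braid, and the rest of $C$ provides its
links.
\end{proof}

\begin{theorem}
\label{t:struct}
There is a constant $c$ such that, for every $k\ge2$, every graph with $n$
edges and more than $(n+1)^{k^c}$ cycles contains a $k$-necklace or a
$k$-braid as a subgraph.
\end{theorem}

\begin{proof}
The $2k\times2k$ grid contains a $k$-necklace, since its first two rows form a
ladder that is closed through the third. A necklace has maximum degree three.
Hence a graph that has it as a minor contains a subdivision of it, which is
again a $k$-necklace. We may therefore assume that $G$ has no $2k\times2k$
grid minor. Chekuri and Chuzhoy (2016) proved that a graph with no $g\times g$
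grid minor has treewidth at most a fixed polynomial in $g$. So $G$ has a tree
decomposition with bags of size at most $w=k^{O(1)}$.

Put $K=81k^5$ and $p=5(k+K)+1$, and choose $c$ so that $w^2p^3\le k^c$ for all
$k\ge2$. Now apply Lemmas~\ref{l:reroute}, \ref{l:ears}, and~\ref{l:cross} in
turn.
\end{proof}

\section{Arbitrary Classes of Undirected Skeletons}
\label{s:arb}

We next show that both subgraphs are hard to verify, however short their paths
are. An extra selector neutralizes the remaining edges, so that the skeleton
can be prescribed exactly. This construction uses incomplete CITs.

\begin{theorem}
\label{t:embed}
Given an undirected graph $G$, a subgraph $H$ that is a $k$-necklace or a
$2k$-braid, and an exact 3-CNF $\varphi$ with $k$ clauses, one can construct
in polynomial time a pure net that has skeleton $G$, has selector sets of size
at most two, and is conditionally acyclic if and only if $\varphi$ is
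unsatisfiable.
\end{theorem}

\begin{proof}
The variables of $\varphi$ become selectors. For the $j$-th clause
$\ell_1\vee\ell_2\vee\ell_3$, add a selector $y_j$ and put
\[
\theta_j=\ell_1\vee\ell_2,\qquad \eta_j=\ell_3\wedge y_j .
\]
If $\theta_j$ or $\eta_j$ holds, the clause is true. Conversely, if the clause
is true, setting $y_j=\neg\theta_j$ makes exactly one of them hold.

To \emph{label} a path by a direction and a condition means that all its edges
point in that direction when the condition holds, and their CITs are silent
otherwise. In a necklace, direct both paths of cell $j$ from $a_j$ to $a'_j$,
and label them $\theta_j$ and $\eta_j$. In a braid, clause $j$ uses cells
$i=2j-1$ and $i+1$, whose eight paths are labeled as follows (see
Figure~\ref{f:cells}).
\[
\begin{array}{|c|cc|}
\hline
\theta_j     & a_i\to a'_i & a_{i+1}\to a'_{i+1}\\
\neg\theta_j & a'_i\to b_i & b'_{i+1}\to a_{i+1}\\
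\eta_j       & a_i\to b'_i & b_{i+1}\to a'_{i+1}\\
\neg\eta_j   & b'_i\to b_i & b'_{i+1}\to b_{i+1}\\
\hline
\end{array}
\]
In both cases these directions orient every cell acyclically. The cells are
disjoint, so some linear order of the vertices of $G$ agrees with all of them.

Add one more selector $s$. Each edge of a link has as selectors $s$ and a new
variable of its own. When $s=0$ that variable chooses its direction, and when
$s=1$ its CIT is silent. Each edge outside $H$ has the single selector $s$.
Its CIT is silent when $s=0$, and follows the linear order when $s=1$. Every
edge of $G$ is now a \textsf{ci}-arc.

When $s=1$, all the arcs present follow the linear order, and there is no
directed cycle. So let $s=0$. Only edges of $H$ remain, and the links may be
directed at will.

In a necklace, a cell cannot be a directed cycle, and every other cycle passes
through all the cells. Hence a directed cycle can be formed exactly when
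$\theta_j\vee\eta_j$ holds for all $j$.

In a braid, consider the link from $a'_i$ to $a_{i+1}$, where $i=2j-1$. The
four paths that touch it are those labeled $\theta_j$ or $\neg\theta_j$. If
$\theta_j$ holds, they offer only a \emph{forward passage} from $a_i$ to
$a'_{i+1}$. Otherwise they offer only a \emph{backward passage} from
$b'_{i+1}$ to $b_i$. In the same way, the link from $b'_i$ to $b_{i+1}$ yields
a forward passage if $\eta_j$ holds, and a backward passage otherwise. The
remaining links arrange the passages in a single ring: forward through clauses
$1,\dots,k$, and then backward through clauses $k,\dots,1$. Two parallel
passages do not form a directed cycle. So a directed cycle can be formed
exactly when every clause has a passage of each kind, that is, when exactly
one of $\theta_j,\eta_j$ holds for every $j$.

By the first paragraph, in both cases some assignment yields a directed cycle
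if and only if $\varphi$ is satisfiable.
\end{proof}

\begin{corollary}
\label{c:quasi}
Assume ETH$^*$, and let $\cG$ be any class of undirected graphs. Then
$\CA(\cG)$ can be solved in quasi-polynomial time if and only if $\cG$ has
quasi-polynomially many cycles.
\end{corollary}

\begin{proof}
Sufficiency follows from Eq.~\ref{e:upper}. Suppose that $\cG$ does not have
quasi-polynomially many cycles. For $G\in\cG$ with $m\ge2$, let $k\ge0$ be the
largest integer with $(n+1)^{(2k)^c}<m$. Along some sequence of graphs in
$\cG$, $k$ grows faster than every fixed power of $\log n$. By
Theorem~\ref{t:struct}, each of these graphs contains a $k$-necklace or a
$2k$-braid. Take the graph and this subgraph as advice.
Theorem~\ref{t:embed} and a quasi-polynomial algorithm then decide formulas
with $k$ clauses in time $2^{(\log n)^{O(1)}}=2^{o(k)}$, for infinitely many
$k$.
\end{proof}

If the class allows paths to be shortened, we need neither advice nor a
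hypothesis. Recall that $H$ is a \emph{topological minor} of $G$ if $G$
contains a subdivision of $H$.

\begin{corollary}
\label{c:minor}
Let $\cG$ be a class of undirected graphs closed under topological minors, for
instance a minor-closed class. If $\cG$ has polynomially many cycles, then
$\CA(\cG)$ is in P. Otherwise it is coNP-complete.
\end{corollary}

\begin{proof}
The first claim follows from Eq.~\ref{e:upper}. An assignment to the selectors
witnesses a failure of conditional acyclicity, so the problem is in coNP.
Suppose that $\cG$ does not have polynomially many cycles. By
Theorem~\ref{t:struct}, it contains arbitrarily long necklaces or arbitrarily
long braids. In the first case it contains, for every $k\ge2$, the
$k$-necklace whose cells are triangles and whose links are single edges. In
the second it contains every $2k$-braid whose cells are 4-cycles and whose
links are single edges. Theorem~\ref{t:embed}, with $G=H$ equal to these
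graphs, is a polynomial reduction from unsatisfiability.
\end{proof}

Directing some edges cannot increase $m$. Both corollaries therefore remain
true if skeletons may be mixed, and only their underlying undirected graphs
are required to lie in $\cG$.

\section{Limits of the Lower Bounds}
\label{s:ex}

The reader may wonder whether the restrictions in our statements come only
from the proofs. The following examples show that three of them are needed.

\begin{example}[\textsf{One Selector}]
A $k$-necklace has $2^k+k$ cycles, and the class of necklaces is closed under
subdivision. With two selectors per arc, Corollary~\ref{c:tight} applies to
it. With one selector per arc it is tractable. Test the $k$ cells separately,
and then fix one of the two directions around the necklace. A path can be
traversed in that direction exactly when some conjunction of literals holds. A
cell therefore contributes a disjunction of two conjunctions, which
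distributes into a 2-CNF. Thus two instances of 2-SAT handle all the other
$2^k$ cycles, and our lower bounds do not extend to singleton selector sets.
$\Diamond$
\end{example}

\begin{example}[\textsf{Short Cycles}]
\label{x:short}
Suppose that every cycle of the skeleton has at most $\ell$ edges, and hence
at most $2\ell$ selectors. A uniformly random assignment directs a given
conditionally directed cycle with probability at least $4^{-\ell}$. This gives
a randomized test with running time $4^{\ell}|\cN|^{O(1)}$. The complete
bipartite graph $K_{k,2^k}$ has $n=k2^k$ edges and at least
$\binom{2^k}{k}=n^{\Omega(\log n)}$ cycles, each of length at most $2k$. On
these graphs the test is polynomial. So Corollary~\ref{c:poly}(a) needs its
closure assumption, and in Corollary~\ref{c:quasi} we cannot replace
quasi-polynomial bounds by polynomial ones. $\Diamond$
\end{example}

\begin{example}[\textsf{Short Subdivisions}]
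Let $\lambda(m)=o(\log m)$. For each $k\ge2$, choose $t$ so large that
$m=m(K_{k,t})$ satisfies $m\ge(kt)^{k/2}$ and $\lambda(m)\le(\log m)/k^2$.
These graphs do not have polynomially many cycles. After subdivision by paths
of at most $\lambda(m)$ edges, their cycles have length at most
$2(\log m)/k$. The test of Example~\ref{x:short} then takes time
$m^{4/k}|\cN|^{O(1)}=m^{o(1)}|\cN|^{O(1)}$. Hence the path length $O(\log m)$
in Corollary~\ref{c:tight}(b) has the optimal order. $\Diamond$
\end{example}

\section{Discussion}
\label{s:disc}

Brafman et al.\ (2006) introduced the number of semi-directed cycles in order
to state a sufficient condition for tractability. For binary nets with two
selectors per arc, and under the stated hypotheses, we have shown that this
number governs the cost of verification. On classes of skeletons closed under
subdivision it decides tractability, and when it grows superlinearly but
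polynomially it fixes the degree of the running time to within one. On
arbitrary classes of undirected skeletons it decides quasi-polynomial
tractability. Substantially larger tractable classes will thus have to
restrict something else, such as the contents of the CITs or the way in which
arcs share selectors. Our results say nothing against restrictions of that
kind, for example a bound on the treewidth of the whole dependency graph.

\subsection{Open Questions}

We do not know whether Corollary~\ref{c:poly}(a) holds for classes that are
closed under subgraphs rather than subdivisions. Example~\ref{x:short} does
not refute this, because complete bipartite graphs contain small necklaces. It
would also be useful to find the best exponent in Theorem~\ref{t:struct}, and
an analogue of that theorem for graphs with prescribed edge directions.
Finally, the first example shows that singleton selector sets call for a
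different parameter, which remains to be identified.

\subsection{Related Work}

The closest results are Theorems~2--4 of Brafman et al.\ (2006), described in
the introduction. Their Theorem~2 uses a ring of gadgets with three routes per
clause. The necklace half of our Theorem~\ref{t:embed} adapts that reduction,
trading the third route for a second selector. Later work established the
worst-case complexity of related consistency questions. Goldsmith, Lang,
Truszczy\'nski, and Wilson (2008) showed that consistency of general CP-nets
is PSPACE-complete. Wilson (2011) studied acyclicity conditions for a richer
language, and Fargier and Mengin (2021) proved coNP-completeness for a family
of conditions based on lexicographic trees. We know of no earlier lower bound
for TCP-nets that applies to every graph, or that matches the dependence on
$m$ in Eq.~\ref{e:upper}.

Our question follows the model of Grohe (2007) and Marx (2010), who asked
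whether any graph structure other than small treewidth helps in constraint
satisfaction. Marx's lower bound matches the known algorithm up to a
logarithmic factor in the exponent. In our setting, subdivision makes it
possible to match even the constant in the exponent of $m$. Chandrasekaran,
Srebro, and Harsha (2008) studied the same question for probabilistic
inference, and also used non-uniform hypotheses to handle arbitrary classes.

Several of our tools are borrowed. Random linear hashing is used much as by
Valiant and Vazirani (1986). The translations in Lemma~\ref{l:sum} are an
instance of the voltage-graph construction of Gross and Tucker (1977). Sorting
ears into disjoint, nested, and crossing families, as at the start of
Lemma~\ref{l:cross}, is a standard step (see Huynh, Joos, \& Wollan, 2019).
That polynomial growth of the number of cycles can be characterized in
minor-closed classes is due to Ding (1996), and we claim no novelty for the
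qualitative content of Theorem~\ref{t:struct}. What Corollary~\ref{c:quasi}
requires, and what we prove, is the polynomial dependence of the exponent
on~$k$.

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Brafman, R.~I., Domshlak, C., \& Shimony, S.~E.
(2006). On graphical modeling of preference and importance. \emph{Journal of
Artificial Intelligence Research}, 25, 389--424. arXiv:1109.6345.

Chandrasekaran, V., Srebro, N., \& Harsha, P. (2008). Complexity of inference
in graphical models. In \emph{Proceedings of UAI}, 70--78.

Chekuri, C., \& Chuzhoy, J. (2016). Polynomial bounds for the grid-minor
theorem. \emph{Journal of the ACM}, 63(5), Article 40.

Ding, G. (1996). Bounding the number of circuits of a graph.
\emph{Combinatorica}, 16(3), 331--341.

Erd\H{o}s, P., \& Szekeres, G. (1935). A combinatorial problem in geometry.
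\emph{Compositio Mathematica}, 2, 463--470.

Fargier, H., \& Mengin, J. (2021). A knowledge compilation map for conditional
preference statements-based languages. Research Report IRIT/RR-2021-02-FR.
arXiv:2102.04107.

Goldsmith, J., Lang, J., Truszczy\'nski, M., \& Wilson, N. (2008). The
computational complexity of dominance and consistency in CP-nets.
\emph{Journal of Artificial Intelligence Research}, 33, 403--432.

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction
problems seen from the other side. \emph{Journal of the ACM}, 54(1),
Article 1.

Gross, J.~L., \& Tucker, T.~W. (1977). Generating all graph coverings by
permutation voltage assignments. \emph{Discrete Mathematics}, 18, 273--283.

Huynh, T., Joos, F., \& Wollan, P. (2019). A unified Erd\H{o}s--P\'osa theorem
for constrained cycles. \emph{Combinatorica}, 39, 91--133.

Impagliazzo, R., \& Paturi, R. (2001). On the complexity of $k$-SAT.
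\emph{Journal of Computer and System Sciences}, 62(2), 367--375.

Impagliazzo, R., Paturi, R., \& Zane, F. (2001). Which problems have strongly
exponential complexity? \emph{Journal of Computer and System Sciences}, 63(4),
512--530.

Johnson, D.~B. (1975). Finding all the elementary circuits of a directed
graph. \emph{SIAM Journal on Computing}, 4(1), 77--84.

Marx, D. (2010). Can you beat treewidth? \emph{Theory of Computing}, 6,
85--112.

Sauer, N. (1972). On the density of families of sets. \emph{Journal of
Combinatorial Theory, Series A}, 13, 145--147.

Shelah, S. (1972). A combinatorial problem; stability and order for models and
theories in infinitary languages. \emph{Pacific Journal of Mathematics}, 41,
247--261.

Valiant, L.~G., \& Vazirani, V.~V. (1986). NP is as easy as detecting unique
solutions. \emph{Theoretical Computer Science}, 47, 85--93.

Wilson, N. (2011). Computational techniques for a simple theory of conditional
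preferences. \emph{Artificial Intelligence}, 175(7--8), 1053--1091.

\endgroup
\end{document}
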